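# NEXP-Hardness of Exact and Approximate Neuron Minimization in Two-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How hard is it to find the fewest hidden neurons with which a two-hidden-layer ReLU network approximates a given rational ReLU network in $L^p(\mathbb R^d,\mathbb R^m)$? Lee recently proved that the exact problem is NP-hard. This paper proves that it is NEXP-hard for all fixed $d\ge1$, $m\ge1$ and $1\le p<\infty$. It therefore has no polynomial-time algorithm, and this conclusion needs no complexity assumption. For $d\ge2$ and every $\delta>0$, even approximating the optimum within a factor $2^{\ell^{1-\delta}}$ is NEXP-hard, where $\ell$ is the input length. A factor $2^{O(\ell)}$ is always attainable. The hard instances have tolerance one and nonnegative, compactly supported targets. The reductions encode two-prover games in thin oscillating needles in the plane, and number packing in the knots of a function of one variable.

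## I. Introduction

A deep network may compute the right function and still have the wrong shape for an application. One then looks for a shallow replacement with as few neurons as possible. This paper studies the cost of finding that number when the replacement has two hidden layers and the error is measured in $L^p$.

Approximation theory shows that replacements exist and bounds their size. Cybenko [2] proved universality with one sigmoidal hidden layer, and Park et al. [3] determined the width that deep ReLU networks need for $L^p$ universality. Brunck et al. [4] showed that two hidden layers can simulate any ReLU network exactly. Telgarsky [5] and Safran [6] showed that removing layers can cost exponentially many neurons. For one input, Chen [7] gave a tight bound on the number of knots, and Daubechies et al. [8] showed that two wide layers represent arbitrary linear splines with quadratically many knots. These results do not give the optimum for an individual target.

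In practice the size is chosen heuristically, by architecture search [9], by pruning [10], or by training a shallow network to imitate a deep one [11]. None of these methods certifies minimality.

On the complexity side, training is NP-hard [12], even in fixed dimension [13], and it is $\exists\mathbb R$-complete [14]. Bournez et al. [15] proved NP-, #P- and PP-completeness results for verifying narrow networks with one input. Myrisiotis [16] proved $\Sigma_2^P$- and $\mathrm{NP}^{\mathrm{PP}}$-completeness results for assembling a network from prescribed parameter values. The closest work is that of Lee [1], who formulated the problem studied here and proved it NP-hard for all fixed $d,m,p$. That reduction separates optimum $0$ from optimum at least $d+2$, so its hardness comes from deciding whether the target is close to zero.

This paper raises Lee's theorem from NP-hardness to NEXP-hardness over the same range of $d,m,p$ (Theorem 15), which gives an unconditional time lower bound (Corollary 16). For $d\ge2$, NEXP-hardness holds with a multiplicative gap of $2^{\ell^{1-\delta}}$ (Theorem 14). The exponent is optimal up to $\delta$, and for rational $p$ no such gap is possible when $d=1$ unless $\mathrm{EXP}=\mathrm{NEXP}$ (Proposition 18). The same constructions give NP-hardness for targets that themselves have two hidden layers (Corollary 17).

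The new ingredients are two families of targets and lower bounds for them against networks with arbitrary real parameters. Several supporting ideas are borrowed. Creating one constraint for each accepted pair of labels follows Feige and Reichman [17], and the rectangle count is that of Kővári, Sós and Turán [18]. The packing instance adapts classical matching and partition gadgets [19]. Machine simulation follows Siegelmann and Sontag [20], and the cutoff is the box-frustum function of [1].

Section II gives definitions and the cited results. Section III constructs the two families, and Section IV bounds their approximation errors. Section V turns them into short networks and proves the hardness theorems. Section VI concludes.

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{0,t\}$. Implied constants may depend on $d,m,p$.

**Definition 1 (ReLU network and best error).** A ReLU network is an alternating composition of affine maps and componentwise applications of $\sigma$, beginning and ending with an affine map. A rational network is encoded by listing all its matrix and bias entries in binary. For $f\in L^p(\mathbb R^d)$, let $e_W(f)$ be the infimum of $\|f-\Phi\|_p$ over scalar two-hidden-layer networks $\Phi$ with real parameters and at most $W$ hidden neurons in total.

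Note that $|e_W(f)-e_W(g)|\le\|f-g\|_p$.

**Definition 2 (Game).** A game of order $Q$ consists of a nonempty edge set $\mathcal E\subset[Q]^2$ and an accepted set $\mathcal A\subset\mathcal E\times[Q]^2$. Its value is the maximum, over labelings $\alpha,\beta:[Q]\to[Q]$, of the fraction of edges $(u,v)$ with $(u,v,\alpha(u),\beta(v))\in\mathcal A$.

Adding isolated vertices and never-accepted labels preserves the value. We always take $Q$ to be a power of two with $Q\ge\max\{2^{10},d\}$. The $k$-fold product of a game has $k$-tuples as vertices, edges and labels, and accepts when every coordinate accepts.

We use the following results.

- **(F1)** Given a circuit that maps a clause index and a position to the corresponding literal of a 3-CNF formula, deciding whether the formula is satisfiable is NEXP-complete [21].
- **(F2)** Every language in NEXP has a two-prover one-round proof system with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$ [22], [23]. For languages in NP, logarithmic randomness and question length and constant answer length suffice [24], [25].
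- **(F3)** There is an absolute $c>0$ such that, if a game has value at most $3/4$ and labels of at most $a$ bits, its $k$-fold product has value at most $2^{-ck/a}$ [25].
- **(F4)** A multitape Turing machine can multiply and divide $k$-bit integers in time $k(\log k)^{O(1)}$ [26].

The next lemma is a variant of the Sidon sequence of Erdős and Turán [27].

**Lemma 3 (Distinct pair sums).** For $j\in[K]$ let $\xi_K(j)=j+2Kj^2\le3K^3$. The sum $\xi_K(j)+\xi_K(j')$ determines the multiset $\{j,j'\}$.

*Proof.* Its residue modulo $2K$ determines $j+j'\in[2,2K]$. The sum then determines $j^2+j'^2$, and hence the pair. ∎

## III. Formation of Needle and Packing Functions

Needle functions serve for $d\ge2$ and packing functions for $d=1$. Each family has its own notation. Both are discontinuous, and Section V replaces them by networks.

### A. Needle functions

Fix a game of order $Q$ with $E$ edges. Put
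$$L=Q^{16},\quad K=Q^{44},\quad H=Q^{45},\quad S=2HQ^2,\quad \Lambda=Q^{300},\quad D=Q^{480},$$
$$\kappa=D^{-3},\quad \eta=D^{-14},\quad N=KQH=Q^{90},\quad M=Q^2N^2=Q^{182},\quad C=EK^2H^2=EQ^{178}.$$
The $N$ *columns* and $N$ *rows* are the integers
$$X=\Lambda i+2H(u-1)+s,\qquad Y=\Lambda K\xi_K(j)+2HQ(v-1)+t,$$
where $i,j\in[K]$, $u,v\in[Q]$ and $0\le s,t<H$. They satisfy $0<QX<Y<D$. We use squares of three sizes.

- A *cell* is a square $(X,X+1)\times(Y,Y+1)$. Exactly $C$ cells have $(u,v)\in\mathcal E$. These are the *edge cells*.
- Split the columns with given $(i,u)$ into *groups* of $L$ consecutive integers, and do the same for rows. A *block* is the open $L\times L$ square spanned by a column group and a row group.
- The *cluster* $(i,j)$ is the closed square of side $S$ with lower left corner $\Lambda(i,K\xi_K(j))$. It contains all cells with these indices and lies in $[0,D]^2$.

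For $\nu=(X,Y,a,b)$ with $a,b\in[Q]$, set
$$\mu_\nu=1+\kappa(aX+bY),\qquad c_\nu=Y-X,\qquad n_\nu(x,y)=y-\mu_\nu x-c_\nu .$$
The *needle* $\nu$ is the set where $X+\frac14<x<X+\frac34$ and $0\le n_\nu<\eta$. It has area $\eta/2$. Its cross-section at $x=X+\tau$ lies in the segment
$$J_{XY}(\tau)=\{X+\tau\}\times[Y+\tau,Y+\tau+\omega],\qquad \omega=3Q/D,$$
which lies in the cell. Since $QX<Y$, the integer $aX+bY$ determines $(a,b)$ within a cell. Since also $\kappa x>\eta$, the $M$ needles are pairwise disjoint.

A needle is *live* if $(u,v,a,b)\in\mathcal A$. Put $N_\nu=N$ for live needles and $N_\nu=N^2$ for all others. Let $\psi$ be the $1$-periodic function that equals $-1$ on $[\frac14,\frac34)$ and $1$ on the rest of $[0,1)$. It is orthogonal on $[0,1]$ to every affine function $A$, so
$$\int_0^1|\psi-A|^p\ge\Big(\int_0^1\psi\,(\psi-A)\Big)^p=1. \tag{1}$$

**Definition 4 (Needle function).** Let $\Omega=[0,D]^2\times[0,1]^{d-2}$, with first two coordinates $(x,y)$. The needle function $F$ vanishes outside $\Omega$. On $\Omega$ it equals $1+\psi(N_\nu n_\nu(x,y)/\eta)$ if $(x,y)$ lies in needle $\nu$, and $1$ if $(x,y)$ lies in no needle.

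### B. Packing functions

Items and bins are positive integers. A set of items *fills* a bin if its sum equals the bin. Different bins must be filled by disjoint sets.

Given a 3-CNF formula $\Psi$, take three copies of it on disjoint variables. Number the literal occurrences of the combined formula cyclically by $j$. Create a *token* $(i,j,c)$ for every variable $i$, every $j$ and every $c\in\{0,1,*\}$. Each bin has two or three *options*, which are sets of tokens.

- For every variable $i$ and every $j$ there is a variable bin. Its option $0$ is $\{(i,j,0),(i,j,*)\}$, and its option $1$ is $\{(i,j,1),(i,j+1,*)\}$.
- For every clause there is a clause bin. Each occurrence $j$ in the clause gives the option $\{(i,j,c)\}$, where setting variable $i$ to $c$ makes that literal true.

Number the tokens $1,\dots,K$ and the bins $1,\dots,r$, with variable bins first. Put
$$\operatorname{sz}(e)=18K^3+3\xi_K(e)-2,\qquad G=108K^4,\qquad b_k=(r+k)G,$$
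and extend $\operatorname{sz}$ additively to sets. Bin $k$ is the integer $b_k$. The items are the token sizes $\operatorname{sz}(e)$ and the *large items* $b_k\pm\operatorname{sz}(O)$, for every bin $k$ and each of its options $O$. The items with a plus sign serve only to make partial sums easy to compute. Let $s\ge r$ be the number of items.

**Lemma 5 (Packing instance).** The items are distinct and not divisible by $3$. All items and bins are smaller than $U=(2r+1)G$. If $\Psi$ is satisfiable, all bins can be filled. Otherwise at most $r-3$ can be filled.

*Proof.* Token sizes lie in $(18K^3,27K^3)$, so the sum of a set of tokens reveals whether it has one, two or more elements. By Lemma 3, no other set of tokens has the same sum as a given option. Moreover, $\operatorname{sz}(O)<G/2$, $\operatorname{sz}(e)\equiv1\pmod3$ and $3\mid G$. This proves the first two claims.

The token sizes total less than $27K^4$, and any two large items total more than $2rG$. Hence a set that fills bin $k$ consists of exactly one large item $b_{k'}\pm\operatorname{sz}(O)$ and a set $O'$ of tokens. Then $|b_k-b_{k'}|<81K^4<G$. It follows that $k'=k$, the sign is negative and $O'=O$. Thus filling bins amounts to choosing disjoint options.

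If variable bin $(i,j)$ takes option $1$, then bin $(i,j+1)$ cannot take option $0$. So if all bins of variable $i$ are filled, they all take the same option $1-c$, and only the tokens $(i,j,c)$ of that variable remain. Either value of $c$ is possible. Read $c$ as the truth value of the variable. A clause bin can then be filled exactly when the clause is satisfied. If $\Psi$ is unsatisfiable, each of its three copies has an unfilled bin. ∎

Call these items and bins *original*, and put $w=100s$. Take the $99s$ smallest integers above $U$ that are not divisible by $3$, and add each both as a *padding* item and as a bin. Multiply all items and bins by $\lambda=10w$. This gives an item set $\mathcal I$ with $|\mathcal I|=w$ and a bin set $\mathcal B$ with $w-s\le|\mathcal B|\le w$. All their elements are smaller than $R=3\lambda(U+w)$. Put $T=(w-2)R$.

**Definition 6 (Packing function).** Let $Z(x)=-2x$ for $x<0$ and $Z(x)=\operatorname{dist}(x,2R\mathbb Z)$ for $0\le x\le T$. The packing function is
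$$f_\Psi(x)=\begin{cases}\sum_{a\in\mathcal I}\sigma(a-Z(x)),&x\le T,\\[2pt] \sum_{b\in\mathcal B}\sigma(b+T-x),&x>T.\end{cases}$$

It is supported in $(-R,T+R)$, continuous except at $T$, and affine between consecutive integers. Its slope decreases at the $w/2$ *peaks* $0,2R,\dots,T$. Its slope increases at the following *convex knots*, of which there are at least $w^2-s$:

- by $2$ at the points $-a/2$, for $a\in\mathcal I$;
- by $1$ at the *inner knots*, which are the points $2Ri\pm a$ in $(0,T)$ with $i\in\mathbb Z$ and $a\in\mathcal I$;
- by $1$ at the points $T+b$, for $b\in\mathcal B$.

**Lemma 7 (Evaluation).**

(a) The needle function can be evaluated at a dyadic point of $O(\log Q)$ bits with one membership test in $\mathcal A$ and $O(1)$ arithmetic operations on $O(\log Q)$-bit integers.

(b) If $\Psi$ is given by a circuit as in (F1), then $f_\Psi$ can be evaluated at rational points in polynomial time.

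*Proof.* (a) Put $X=\lfloor x\rfloor$ and $Y=\lfloor y\rfloor$. Division with remainder, together with $j=\xi_K(j)\bmod 2K$, decides whether they are a column and a row and recovers $u,v$. If the point lies in needle $(X,Y,a,b)$, then
$$aX+bY=\big\lfloor (y-x-Y+X)/(\kappa x)\big\rfloor .$$
Dividing this integer by $Y$ gives quotient $b$ and remainder $aX$. So only one needle has to be checked.

(b) It suffices to compute the number and the sum of the items above a given threshold, and the same for the bins. Before scaling, the token sizes are the values of an increasing quadratic polynomial, and the original bins and the padding form three arithmetic progressions. The large items of bin $k$ lie within $G/2$ of $b_k$ and have mean $b_k$. There are four of them for a variable bin and six for a clause bin. Hence the large items of at most one bin need individual inspection. All other contributions are sums of polynomials of degree at most two over ranges found by binary search. ∎

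## IV. Function Approximation by Two-Hidden-Layer Networks

### A. Approximation of needle functions

A satisfying labeling gives a single preactivation whose zero set follows one live needle in every edge cell. When the game has small value, no preactivation can follow many live needles.

**Lemma 8 (Needle upper bound).** If the game has value $1$, then $e_{17N}(F)^p\le(M-C)\eta/2$.

*Proof.* Let $\alpha,\beta$ satisfy every edge. Attach affine functions to three kinds of strips:

- to each strip $X+\frac14<x<X+\frac34$, the function $4D+X-\kappa\alpha(u)Xx$;
- to each strip $Y<y<Y+1$, the function $4D+y-x-Y-\kappa\beta(v)Yx$;
- for $i,j\in[K]$ and $(u,v)\in\mathcal E$, the constant $4D$ to the strip
$$0<x+y-\Lambda(i+K\xi_K(j))-2H\big(u-1+Q(v-1)\big)<2H .$$

There are at most $3N$ strips. The displayed strips are pairwise disjoint even when $(u,v)$ ranges over all of $[Q]^2$, and each contains the cells with its indices. So a point lies in strips of all three kinds exactly when it lies in the middle half of an edge cell.

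Let $h$ be $-12D$ plus the sum of the attached functions of the strips containing the point. On the middle half of an edge cell, $h=n_\nu$ for the live needle $\nu=(X,Y,\alpha(u),\beta(v))$. Elsewhere in $\Omega$ we have $h<0$. Let $\chi(z)=\psi(Nz/\eta)$ on $[0,\eta)$ and $\chi(z)=0$ otherwise. Then $\mathbf 1_\Omega(1+\chi\circ h)$ agrees with $F$ except over $M-C$ needles, where the two differ by $1$. It remains to obtain this function as an $L^p$ limit of networks.

For affine $\varphi$ and $A$, the function
$$\sigma(\rho\varphi+A)-\sigma(\rho\varphi)$$
is bounded in absolute value by $|A|$. At each point with $\varphi\ne0$, it equals $\mathbf 1_{\varphi>0}A$ for all large $\rho$. Four first-layer neurons per strip therefore give a function $h_\rho$ that eventually equals $h$ at almost every point.

With $2d$ more neurons, compute the sum $V$ of the violations of the inequalities defining $\Omega$. We have $|h_\rho|\le c(1+V)$ with $c$ independent of $\rho$. Replace the $2N+2$ jumps of $\chi$ by ramps of width $1/\rho$. The result $\chi_\rho$ is a combination of $4N+4$ ReLUs. The network
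$$\Phi_\rho=\sigma(1-\rho V)+\chi_\rho(h_\rho-\rho V)$$
has two hidden layers and at most $16N+2d+5\le17N$ neurons. For large $\rho$, it is bounded by $2$ and vanishes where $V\ge1$. It converges almost everywhere to $\mathbf 1_\Omega(1+\chi\circ h)$, so dominated convergence finishes the proof. ∎

**Lemma 9 (Needle lower bound).** Let $\gamma\ge1/Q$ and $W=N/(16\gamma)$. If the game has value at most $\gamma$, then $e_W(F)^p\ge(M-C/2)\eta/2$.

*Proof.* Fixing the last $d-2$ coordinates of a network gives a planar network of the same size. By Fubini's theorem it suffices to treat $d=2$. Let $\Phi$ have at most $W\le Q^{91}/16$ neurons. Absorb constant first-layer neurons into the biases. Each remaining first-layer neuron switches along a line.

*Step 1: Most blocks meet only lines that are nearly parallel to an axis.* Call a first-layer line *steep* if it meets two clusters with the same $i$. Call it *flat* if it is not steep and meets two clusters with the same $j$. Call it *stray* otherwise.

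On a stray line, choose one point in each cluster that it meets. After division by $\Lambda$, the difference of two such points is within $S/\Lambda=2Q^{-253}$, in each coordinate, of the difference of the integer vectors $(i,K\xi_K(j))$. These integer differences have entries of size at most $3Q^{176}$. The determinant of any two of them is therefore an integer of absolute value less than $1$, so they are parallel.

The clusters met have distinct $i$ and distinct $j$. If two pairs of them have the same positive difference in $i$, they have the same difference in $\xi_K(j)$, and by Lemma 3 they are the same pair. Hence there are fewer than $K$ pairs, and the line meets at most $2\sqrt K$ clusters.

The column and row groups vary monotonically along a line, so it meets at most $2QH/L$ blocks in each cluster. Call a block *spoiled* if a stray line meets it. The number of needles in spoiled blocks is at most
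$$W\cdot2\sqrt K\cdot\frac{2QH}{L}\cdot L^2Q^2\le\frac{Q^{177}}4\le\frac C8. \tag{2}$$

*Step 2: Choice of cross-sections.* Over the $y$-range of any cluster, the $x$-values of a steep line fill an interval of length at most $2S^2/\Lambda$. The same holds for flat lines with the coordinates exchanged. Each second-layer preactivation has at most $(W+1)^2$ affine pieces. Call $\tau\in(\frac14,\frac34)$ *bad* in any of the following cases.

1. For some integer $X$, the number $X+\tau$ lies in the interval of some steep line and some cluster.
2. For some integer $Y$, the interval $[Y+\tau,Y+\tau+\omega]$ meets the interval of some flat line and some cluster.
3. For some needle $\nu$, some affine piece of a second-layer preactivation has a zero line $y=\mu'x+c'$ with $|\mu'-\mu_\nu|>D^{-12}$ that meets the cross-section of $\nu$ at $\tau$.

The bad values have measure at most
$$K^2W(2S^2/\Lambda+\omega)+MW(W+1)^2\eta D^{12}<Q^{-5}.$$

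Fix a $\tau$ that is not bad, a second-layer preactivation $g$, and a cluster. In an unspoiled block, $J_{XY}(\tau)$ meets no first-layer line. So $g$ agrees near this segment with an affine piece $g_{XY}$. Whether a neuron is active there depends only on $X$ if its line is steep, only on $Y$ if it is flat, and only on the block if it is stray. Consequently,
$$g_{XY}=A_X+A'_Y+A''_{\rm block}. \tag{3}$$
Here the affine functions $A_X$ and $A'_Y$ collect the active steep and flat neurons. They are defined for all columns and rows of the cluster.

Say that $g$ *tracks* a needle $\nu=(X,Y,a,b)$ in an unspoiled block if the zero set of $g_{XY}$ is a line $y=\mu'x+c'$ with
$$|\mu'-\mu_\nu|\le D^{-10},\qquad |c'-c_\nu|\le D^{-10}.$$
If $\sigma(g)$ is not affine on the cross-section of such a needle, then $g$ tracks it. Indeed, the zero line of $g_{XY}$ is then nonvertical and meets the cross-section. Since case 3 is excluded, $|\mu'-\mu_\nu|\le D^{-12}$, and hence $|c'-c_\nu|\le\eta+D^{-11}$.

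*Step 3: A tracked rectangle reveals its labels.* Give a pair $\{X,X'\}$ in one column group the *color* $a\in[Q]$ if the zero set of $A_X-A_{X'}$ is a line that crosses the $x$-axis at a single point within distance $1$ of $1/(\kappa a)$. The numbers $1/(\kappa a)$ are more than $2$ apart, so each pair has at most one color. Color pairs in one row group in the same way, using $A'_Y-A'_{Y'}$ and $-1/(\kappa b)$.

Suppose that $X_1\ne X_2$ and $Y_1\ne Y_2$ belong to one block, and that $g$ tracks all four needles $(X_k,Y_l,a,b)$. We claim that $\{X_1,X_2\}$ has color $a$ and $\{Y_1,Y_2\}$ has color $b$.

For fixed $l$, the two lines $n_\nu=0$ pass through the point
$$\Big(\frac1{\kappa a},\ \frac1{\kappa a}+\Big(1+\frac ba\Big)Y_l\Big).$$
At this abscissa, the zero lines of $g_{X_1Y_l}$ and $g_{X_2Y_l}$ are within $2D^{-7}$ of the point. Their slopes lie in $(0,2)$ and differ by at least $\kappa/2$. Hence they cross at a point $z_l$ within $18D^{-4}$ of it in each coordinate. By (3),
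$$A_{X_1}-A_{X_2}=g_{X_1Y_l}-g_{X_2Y_l}\qquad(l=1,2).$$
This affine function vanishes at $z_1$ and $z_2$. It is nonzero because the two functions on the right have different zero lines. The ordinates of $z_1,z_2$ differ by at least $1/2$ and have size at most $2D^3$. So the line through them crosses the $x$-axis within
$$18D^{-4}+72D^{-4}\cdot2D^3<1$$
of $1/(\kappa a)$. The argument for rows is the same, with the points $\big(-\frac1{\kappa b},\,-\frac1{\kappa b}-(1+\frac ab)X_k\big)$. This proves the claim.

*Step 4: Extraction of labelings.* In each column group, repeatedly remove a set of $\sqrt L$ columns whose pairs all have one color, and label its members with that color. When no such set remains, label the remaining columns arbitrarily. Do the same for rows.

Consider a set of columns in one group whose pairs all have color $a$. It contains fewer than $\sqrt L$ of the remaining columns. It contains at most one column from each removed set of another color, and there are at most $\sqrt L$ removed sets. Thus at most $2\sqrt L$ of its members have a label other than $a$.

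Fix a block and a pair $(a,b)$. For each column $X$ not labeled $a$, let $d_X$ count the tracked needles $(X,Y,a,b)$ in the block. By Step 3 and the last paragraph, any two rows have such needles in at most $2\sqrt L$ common columns. Hence $\sum_Xd_X(d_X-1)\le2L^{5/2}$, and the Cauchy–Schwarz inequality gives
$$\sum_Xd_X\le L+\sqrt{2L^{7/2}}\le3L^{7/4}.$$
The same bound holds for rows not labeled $b$. So each block has at most $6Q^2L^{7/4}\le\gamma L^2$ tracked needles that disagree with the label of their column or row. Live needles occur in at most $EH^2/L^2$ blocks of the cluster. Hence at most $\gamma EH^2$ tracked live needles disagree with the labels.

For each of the $H^2$ pairs of offsets $(s,t)$, the labels of the columns with offset $s$ and the rows with offset $t$ form a labeling of the game. It satisfies at most $\gamma E$ edges. Hence at most $\gamma EH^2$ live needles in the cluster agree with both labels. Summing over clusters, $g$ tracks at most $2\gamma C$ live needles.

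*Step 5: The error.* For a needle $\nu$ in an unspoiled block, let $k_\nu$ count the second-layer neurons that track it. The cross-section of $\nu$ consists of $N_\nu$ periods of $\psi$. Each tracking neuron has at most one breakpoint there, so $\Phi$ is affine on all but at most $k_\nu$ periods. By (1), the integral of $|F-\Phi|^p$ over the cross-section is at least $\eta(1-k_\nu/N_\nu)$. By (2) and Step 4, these integrals total at least
$$\eta\Big(M-\frac C8-\frac{2\gamma CW}{N}-\frac{MW}{N^2}\Big)\ge\eta\Big(M-\frac{3C}8\Big).$$
Integrate over the values of $\tau$ that are not bad. They have measure at least $\frac12-Q^{-5}$, and $2MQ^{-5}\le C/8$. This gives the stated bound. ∎

### B. Approximation of packing functions

A packing function has almost as many knots as $2w-1$ neurons can produce. This forces the architecture, and the only remaining freedom is how to group the neurons to the right of $T$.

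**Lemma 10 (Packing upper bound).** If $\Psi$ is satisfiable, then $e_{2w-1}(f_\Psi)=0$.

*Proof.* Fill the original bins by Lemma 5, and fill each padding bin with its own item. Use the $w-1$ first-layer neurons $\sigma(2R-x)$ and $\sigma(x-Ri)$, for $0\le i\le w-2$ with $i\ne2$. The function $Z-2\sigma(2R-x)$ is constant for $x<0$ and has no knot at $2R$. So for each item $a$, this layer supplies a preactivation $g_a$ that equals $a-Z$ on $(-\infty,T]$ and has any prescribed slope on $[T,\infty)$.

Choose the slope $-a/b$ if $a$ is placed in bin $b$, and $-\rho$ if $a$ is unused. For $x>T$, the terms $\sigma(g_a)$ of the items in bin $b$ add up to $\sigma(b+T-x)$. Hence $\sum_a\sigma(g_a)\to f_\Psi$ in $L^p$ as $\rho\to\infty$. ∎

**Lemma 11 (Packing lower bound).** If $\Psi$ is unsatisfiable, then $e_{2w-1}(f_\Psi)\ge\varepsilon_0$, where $\varepsilon_0=1/(32Rw^5)$.

*Proof.* Suppose that a network $\Phi$ with at most $2w-1$ neurons has error below $\varepsilon_0$. After absorbing the output weights, write
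$$\Phi=c+\sum_{j=1}^P\sigma(g_j)-\sum_{j=1}^{P'}\sigma(\tilde g_j).$$
Let $t_1<\dots<t_n$ be the first-layer breakpoints, so that $n+P+P'\le2w-1$. They cut $\mathbb R$ into open intervals $I_0,\dots,I_n$, on each of which all preactivations are affine.

*Step 1: Windows and slots.* The points $t_i$ and the sign changes of preactivations inside the $I_i$ number fewer than $2w^2$. So every interval $(k,k+1)$ with $k\in\mathbb Z$ contains an open interval $J$ of length $1/(2w^2)$ that avoids them. If $\Phi-f_\Psi$ has slope $\mu$ on $J$, then
$$|\mu||J|^2/4\le\int_J|\Phi-f_\Psi|\le\varepsilon_0.$$
Thus $|\mu|\le\zeta/2$, where $\zeta=1/(Rw)$. Let $\pi_k$ be the midpoint of $J$, and call $(\pi_{k-1},\pi_k)$ the *window* of $k$. The jumps of $\Phi'$ in this window add up to the slope change of $f_\Psi$ at $k$, with error at most $\zeta$. A window of a convex knot is called *convex*.

A *slot* is either a point $t_i$, located at $t_i$, or a pair $(I_i,j)$ with $j\le P$. The pair is located at the sign change of $g_j$ in $I_i$ if there is one, and nowhere otherwise. There are $(n+1)(P+1)-1$ slots. Every upward jump of $\Phi'$ occurs at a slot, so every convex window contains a slot. Therefore
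$$(n+1)(P+1)>w^2-s. \tag{4}$$
If $P'\ge2$, the left side is at most $w(w-1)$. Hence $P'\le1$. Call a slot *solitary* if it is the only slot in some convex window.

*Step 2: The case $P'=1$ is impossible.* In this case $(n+1)+(P+1)\le2w$. So there are fewer than $w^2$ slots, and (4) gives $n,P\ge49s$. There are at least $w^2-s$ convex windows, and each one without a solitary slot uses at least two slots. Hence at most $2s$ slots are not solitary.

Choose a solitary $t_i$ with $4\le i\le n-3$, and let $k$ be the knot of its window. Any three intervals carry at least $3P-2s>w$ solitary slots. At most $w$ convex knots lie on either side of $(0,T)$. So $t_i$ and all solitary slots of $I_{i-1}$ and $I_i$ lie in windows of inner knots.

Call $j$ *regular* if $(I_{i-1},j)$ and $(I_i,j)$ are both solitary and $\tilde g_1$ changes sign in neither of their windows. The window of a solitary pair lies inside its interval, where $\tilde g_1$ changes sign at most once. So at least $P-2s-2\ge45s$ indices are regular.

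For regular $j$, let $z^-<t_i<z^+$ be the two locations, and let $k_j^-,k_j^+$ be the knots of their windows. Each of these windows contains exactly one jump of $\Phi'$. So the slopes of $g_j$ on both intervals have absolute value within $\zeta$ of $1$. Computing $|g_j(t_i)|$ from both sides gives
$$|z^-+z^+-2t_i|\le\zeta(z^+-z^-)\le1 .$$
Thus $|k_j^-+k_j^+-2k|\le5$. Inner knots are multiples of $\lambda$, so $k_j^-+k_j^+=2k$.

Define the *residue* of an inner knot $x$ as $x/\lambda\bmod3$. It is never zero. The last equation therefore forces every $k_j^+$ to have the residue of $k$.

Consider all convex knots from the smallest $k_j^+$ to the largest. Their windows lie in $I_i$, so there are at most $P$ of them. We obtain at least $45s$ consecutive inner knots, of which at most $2s+2$ have the residue opposite to that of $k$.

However, the inner knots consist of runs of $99s$ padding knots with alternating residues, with at most $2s$ original knots between two runs or at either end. Any $45s$ consecutive inner knots include at least $21s$ consecutive knots of one run. They therefore include at least $10s>2s+2$ knots of each residue. This is a contradiction.

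*Step 3: The architecture is forced.* Now $P'=0$, so $\Phi'$ jumps downward only at points $t_i$. Each peak window therefore contains some $t_i$. Between consecutive peak windows there are $w/2-1$ gaps, each containing $2w$ convex windows. Let $h-1$ be the least number of points $t_i$ in a gap. That gap contains at most $h(P+1)-1$ slots, so $h(P+1)\ge2w+1$. Also $n\ge(w/2-1)h+1$. Hence
$$2w-1\ge n+P\ge\Big(\frac w2-1\Big)h+\Big\lceil\frac{2w+1}h\Big\rceil .$$
The right side equals $2w-1$ for $h=2$. It is at least $13w/6-3$ for $h=3$, and at least $5w/2-5$ for every other $h$. Since $w\ge100$, we get $h=2$, $P=w$ and $n=w-1$. Thus each peak window and each gap contains exactly one $t_i$, and there are no others. In particular, $t_n$ lies in the window of $T$.

*Step 4: Recovery of a packing.* Only the $2w+1$ slots $t_{n-1}$, $(I_{n-2},j)$ and $(I_{n-1},j)$ can lie in the $2w$ convex windows of the last gap. So at most two of them are not solitary. No slot $(I_{n-1},j)$ lies in the first $w$ of these windows, since that would leave only $w-1$ slots for the last $w$.

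Hence, for all but at most two indices $j$, the slot $(I_{n-1},j)$ is solitary in the window of $T-a_j$, and the items $a_j\in\mathcal I$ are distinct. For these $j$, the slope of $g_j$ on $I_{n-1}$ has absolute value within $\zeta$ of $1$. The distance from its zero to $t_n$ is within $2$ of $a_j$. Therefore
$$\big||g_j(t_n)|-a_j\big|\le3 .$$

For $b\in\mathcal B$, let $J_b$ be the set of $j$ for which $(I_n,j)$ lies in the window of $T+b$. These sets are disjoint. For $j\in J_b$, the absolute slopes of the $g_j$ on $I_n$ add up to within $\zeta$ of $1$, and the distance from each zero to $t_n$ is within $2$ of $b$. Therefore
$$\Big|\sum_{j\in J_b}|g_j(t_n)|-b\Big|\le3 .$$

For all but at most two bins, $J_b$ avoids the exceptional indices. Then $|\sum_{j\in J_b}a_j-b|\le3w+3<\lambda$, so the sum equals $b$. Padding items are too large for original bins. Thus original items fill at least $r-2$ original bins, contradicting Lemma 5. ∎

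## V. Computational Complexity of Neuron Minimization

**Definition 12 (Neuron minimization [1]).** An instance consists of a rational ReLU network $\mathcal S$ with realization $\mathbf f_{\mathcal S}\in L^p(\mathbb R^d,\mathbb R^m)$ and a rational $\varepsilon>0$. The optimum $\operatorname{OPT}_{p,d,m}(\mathcal S,\varepsilon)$ is the least total number of hidden neurons in a two-hidden-layer network $\Phi$ with real parameters such that $\|\Phi-\mathbf f_{\mathcal S}\|_p<\varepsilon$. Here $\|\mathbf g\|_p^p=\sum_j\|g_j\|_p^p$, and a network with an empty hidden layer is constant.

Let $\ell$ be the encoding length of the instance. To *approximate within a factor $\rho$* means to output a number between $\operatorname{OPT}$ and $\rho\max\{1,\operatorname{OPT}\}$. With this convention, a zero optimum cannot by itself make approximation hard.

The targets $f$ and $(f,0,\dots,0)$ have the same optimum. So it suffices to prove hardness for $m=1$. Call a target *admissible* if it is nonzero, componentwise nonnegative and compactly supported. Every network is also Lipschitz and continuous piecewise affine, so this is the class of targets used in [1].

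**Lemma 13 (Compilation).** Fix a multitape Turing machine. Let $z$ be a string and let $q\ge2$ be a power of two. Suppose that on input $(z,\mathbf i)$, for each $\mathbf i\in\{0,\dots,2^q-1\}^d$, the machine outputs within $t$ steps the $q$ binary digits of a number $\phi(\mathbf i)\in[0,1)$. In time polynomial in $|z|+q+t$, one can construct a ReLU network with these properties.

1. Its width is $O(\log q)$, its depth is $O(|z|+t+q\log q)$, and its parameters lie in a fixed finite set of rationals.
2. It takes values in $[0,1]$ and vanishes outside $[0,1]^d$.
3. It equals $\phi(\lfloor2^q\mathbf x\rfloor)$ on $[0,1]^d$, except on a set of measure at most $2d\,2^{-q}$.

*Proof.* Put $\operatorname{sat}(x)=\sigma(x)-\sigma(x-1)$. A real number passes through a layer as $\sigma(x)-\sigma(-x)$, and multiplication by $2^{\pm j}$ takes $j$ layers.

On $[0,2^{j+1}]$, the function $\Delta(x)=\operatorname{dist}(x,2\mathbb Z)$ is the $(j+1)$-fold iterate of the tent map $y\mapsto1-|2y-1|$, evaluated at $2^{-j-1}x$ (compare [5]). Suppose that $x\in[0,2^j]$ and $\operatorname{dist}(x,\mathbb Z)\ge2^{-j-1}$. Then
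$$e=\operatorname{sat}\big(2^{j+1}(\Delta(x+\tfrac12)-\tfrac12)\big)$$
is $1$ if $\lfloor x\rfloor$ is even and $0$ if it is odd. Hence
$$\lfloor x\rfloor=x-\sigma(\Delta(x)+e-1)-\sigma(1-\Delta(x)-e).$$
This computation has constant width and depth $O(j)$.

Discard the points where some $2^qx_l$ is within $2^{-q}$ of an integer. At all other points of the cube, compute each $\lfloor2^qx_l\rfloor$ as above. A $2j$-bit integer $I$ is split into its two halves by applying the same computation to $2^{-j}(I+\frac12)$. Splitting recursively, one half after the other, produces all bits in order with width $O(\log q)$ and depth $O(q\log q)$.

Following [20], replace the machine, with constant slowdown, by one with finitely many binary stacks. Encode a stack $b_1b_2\dots$ as $y=\sum_i(2b_i+1)4^{-i}$. Nonemptiness is $\operatorname{sat}(4y)$ and the top bit is $\operatorname{sat}(4y-2)$. Pushing a bit $b$ gives $(y+2b+1)/4$, and popping it gives $4y-2b-1$. The finite control is a fixed Boolean circuit, and a flag $e\in\{0,1\}$ selects a value $y\in[0,1]$ through $\sigma(y+e-1)$. So one machine step is a fixed ReLU network.

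Push $z$ and the extracted bits, and run $O(|z|+q+t)$ steps, leaving halting configurations unchanged. Read the output digits $b$ from the least significant one, using $y\leftarrow(y+b)/2$ with initial value $0$. Finally, take the minimum of $\operatorname{sat}(y)$ and of all $\operatorname{sat}(4^qx_l)$ and $\operatorname{sat}(4^q(1-x_l))$. This enforces property 2 and changes nothing at the retained points. ∎

**Theorem 14 (Exponential architecture gap).** Fix $d\ge2$, $m\ge1$, $1\le p<\infty$ and $0<\delta<1$. For every language $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps each string $z$ to an admissible target $\mathcal S$ and an integer $B\ge1$ such that
$$z\in\mathcal L\ \Longrightarrow\ \operatorname{OPT}_{p,d,m}(\mathcal S,1)\le B,$$
$$z\notin\mathcal L\ \Longrightarrow\ \operatorname{OPT}_{p,d,m}(\mathcal S,1)>2^{\ell^{1-\delta}}B .$$
Hence approximating the optimum within a factor $2^{\ell^{1-\delta}}$ is NEXP-hard.

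*Proof.* Let $n$ be the larger of $|z|$ and a sufficiently large constant. Form a game from the verifier in (F2). A left vertex is a random string of the verifier, and its label is a pair of answers. It is joined to the right vertices $(1,q_1)$ and $(2,q_2)$, where $q_1,q_2$ are the questions it generates. A right label is a single answer. An edge accepts if the verifier accepts the pair and the corresponding answer in the pair equals the right label.

If $z\in\mathcal L$, the value is $1$. Otherwise, any right labeling defines prover strategies that fail on at least half of the random strings. Each such string has a rejecting edge, so the value is at most $3/4$.

Take the $k$-fold product, where $k=n^c$ and the integer $c$ is chosen below. By (F3), there is a polynomial $\pi$, independent of $c$, with the following property. The product can be given order $Q=2^{k\pi(n)}$, and for $z\notin\mathcal L$ its value is at most
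$$\gamma=2^{-k/\pi(n)}\ge1/Q .$$
Its number of edges is a known power of two, and membership in $\mathcal A$ is decidable in time $k\,n^{O(1)}$.

Let $F$ be its needle function. Put
$$B=17N,\qquad W=\frac N{16\gamma},\qquad \theta=\Big(M-\frac{3C}4\Big)\frac\eta2,\qquad \Delta_0=\frac1{8pQ^4}.$$
Since $C/M\ge Q^{-4}$, Lemmas 8 and 9 give
$$z\in\mathcal L\Rightarrow e_B(F)\le\theta^{1/p}(1-\Delta_0),\qquad z\notin\mathcal L\Rightarrow e_W(F)\ge\theta^{1/p}(1+\Delta_0).$$

Rescale $\Omega$ to the unit cube, apply Lemma 13 to the samples of $F/4$ on the grid of mesh $2^{-q}$, and undo both scalings. Call the resulting network $f$. Inside $\Omega$, the discontinuities of $F$ project to $O(MN^2)$ segments in the plane. Each segment meets $O(2^q)$ of the $4^q$ planar grid squares. So $|f-F|\le4$, and $f=F$ outside a set of measure $Q^{O(1)}2^{-q}$. Some $q=O(\log Q)$ therefore gives
$$\|f-F\|_p\le\theta^{1/p}\Delta_0/2 .$$

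Let $\mathcal S$ realize $f(\theta x_1,x_2,\dots,x_d)$. This target is admissible. The substitution preserves neuron counts and multiplies all $L^p$ norms by $\theta^{-1/p}$. Hence $\operatorname{OPT}\le B$ if $z\in\mathcal L$, and $\operatorname{OPT}>W=B/(272\gamma)$ otherwise.

By Lemma 7(a) and (F4), each sample is computed in time $k(\log k)^{O(1)}n^{O(1)}$, with exponents independent of $c$. The rescalings alter $O(\log q)$ parameters, each to $O(\log Q)$ bits. By Lemma 13, there is thus a constant $c_0$, independent of $c$, such that for large $n$,
$$\ell\le n^{c+c_0},\qquad \log_2\frac1{272\gamma}\ge n^{c-c_0}.$$
Choose $c$ with $(1-\delta)(c+c_0)\le c-c_0$. ∎

**Theorem 15 (NEXP-hardness of exact neuron minimization).** Fix $d\ge1$, $m\ge1$ and $1\le p<\infty$. Given an admissible target $\mathcal S$ and an integer $B$ in binary, deciding whether $\operatorname{OPT}_{p,d,m}(\mathcal S,1)\le B$ is NEXP-hard under polynomial-time many-one reductions.

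*Proof.* Theorem 14 covers $d\ge2$. For $d=1$, let $\Psi$ be given by a circuit as in (F1), and put $B=2w-1$. The integers $w$ and $R$ are computable in polynomial time. The function $f_\Psi$ is supported in an interval of length $Rw$, takes values in $[0,Rw)$, and is $2w$-Lipschitz on each side of $T$.

Rescale its domain and range to the unit interval, and apply Lemma 13 to its samples truncated to $q$ digits. Lemma 7(b) supplies the machine. Some $q=O(\log(Rw))$ yields, in polynomial time, an admissible network $f$ with $\|f-f_\Psi\|_p\le\varepsilon_0/4$.

By Lemmas 10 and 11, $e_B(f)\le\varepsilon_0/4$ if $\Psi$ is satisfiable, and $e_B(f)\ge3\varepsilon_0/4$ otherwise. Let $\mathcal S$ realize $2f/\varepsilon_0$. Then $\operatorname{OPT}\le B$ exactly when $\Psi$ is satisfiable. ∎

**Corollary 16 (Unconditional intractability).** For fixed $d,m,p$, there is a $c>0$ such that no deterministic algorithm computes the optimum in time $O(2^{\ell^c})$. For $d\ge2$ and fixed $0<\delta<1$, the same holds for approximation within $2^{\ell^{1-\delta}}$.

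*Proof.* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$. Its reduction from Theorem 15 or Theorem 14 produces instances with $\ell\le n^a$ for a constant $a$ and all large $n$. Take $c=1/(2a)$. ∎

**Corollary 17 (Shallow targets).** Restrict the instances to admissible targets with two hidden layers. Exact minimization remains NP-hard for every $d\ge1$. For $d\ge2$, approximation within any constant factor remains NP-hard.

*Proof.* For $d=1$, start from an explicit 3-CNF formula. For $d\ge2$, use the NP case of (F2), with a constant $k$ large enough that $1/(272\gamma)$ exceeds the given factor. All parameters in the two proofs and their reciprocals are now polynomially bounded. So a grid with polynomially many boxes gives a step function of the required accuracy.

In place of Lemma 13, replace the indicator of each box by the box frustum $\sigma(1-\rho V)$ of [1]. Here $V$ is the total violation of the box, and $\rho$ is a sufficiently large polynomial. The resulting nonnegative combination is a two-hidden-layer network of polynomial size. ∎

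The last result shows that the exponent and the dimension restriction in Theorem 14 are essentially necessary.

**Proposition 18 (Limits of the gap).**

(a) Every instance has $\operatorname{OPT}\le2^{O(\ell)}$. Hence approximation within $2^{O(\ell)}$ is possible in polynomial time.

(b) If $d=1$ and $p$ is rational, the optimum can be approximated within a constant factor in time $2^{O(\ell)}$.

*Proof.* (a) On each activation region, all preactivations of the target are affine with coefficients of bit length $O(\ell)$. Indeed, the product of all parameter denominators is a common denominator, and the product of $1+|a|$ over all parameters $a$ bounds their size.

A nonzero affine function is not $p$-integrable on an unbounded polyhedron with interior. So the target vanishes on all such regions. By Cramer's rule, the vertices of the bounded regions have size $2^{O(\ell)}$. The target is therefore $2^{O(\ell)}$-Lipschitz and supported in a cube of side $2^{O(\ell)}$. Since $\varepsilon\ge2^{-\ell}$, a step function on $2^{O(\ell)}$ boxes has error at most $\varepsilon/2$. Approximate each box indicator by a frustum with $2d+1$ neurons.

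(b) First, a compactly supported piecewise affine function with $k$ pieces is an $L^p$ limit of networks with $O(\sqrt k)$ neurons (compare [8]). To see this, approximate it by a continuous, compactly supported function with $O(k)$ pieces. Cut an interval containing its support into $h=O(\sqrt k)$ intervals with at most $h$ pieces each. On each interval, every coordinate is a difference of two sums of $h+1$ ReLUs of affine functions.

Assign one second-layer neuron to each of these $2m(h+1)$ terms. Its preactivation should be the required affine function on each interval, and zero outside them. Interpolate linearly across arbitrarily short intervals at the cut points. All preactivations then become combinations of the same $2h+2$ first-layer neurons. This proves the claim.

Now compute the $n=2^{O(\ell)}$ pieces of the target on a supporting interval from part (a). An optimal network has at most $(\operatorname{OPT}+1)^2$ pieces. Replace it by zero outside the supporting interval, and by the target on the target piece where its error is largest. The result has $O((\operatorname{OPT}+1)^2)$ pieces, and the $p$-th power of its error is at most $(1-1/n)\varepsilon^p$.

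Take a sufficiently fine grid of mesh $2^{-O(\ell)}$. On each grid interval containing a breakpoint, replace the function by the value of the target at the left endpoint. The Lipschitz bound controls the added error. All pieces now have length at least the mesh and error at most $\varepsilon$, so their coefficients have size $2^{O(\ell)}$. Round the coefficients to $O(\ell)$ bits. The number of pieces is still $O((\operatorname{OPT}+1)^2)$, and the $p$-th power of the error is at most $(1-\frac1{2n})\varepsilon^p$.

There are $2^{O(\ell)}$ possible rounded pieces. For each, compute an upper estimate of its contribution to the $p$-th power of the error, with accuracy $2^{-O(\ell)}$. Dynamic programming over grid points and piece counts finds the least $k$ whose estimated total is below $\varepsilon^p$. Then $k=O((\operatorname{OPT}+1)^2)$, and the first claim gives $\operatorname{OPT}=O(\sqrt k)$. Output a suitable constant multiple of $\lceil\sqrt k\rceil$. ∎

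## VI. Conclusion

Finding the smallest two-hidden-layer ReLU approximation of a given network is NEXP-hard for all fixed input and output dimensions and every finite $p\ge1$. No polynomial-time algorithm exists, whether or not $\mathrm P=\mathrm{NP}$. With at least two inputs, this remains true for approximation within $2^{\ell^{1-\delta}}$, which nearly matches the trivial factor $2^{O(\ell)}$. Membership in NEXP is not proved here, because the approximating networks have unrestricted real parameters. The exact complexity class of the problem remains open.

## References

[1] S. Lee, "NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks," arXiv:2610.11313, 2026.

[2] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, 1989.

[3] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," in *Proc. ICLR*, 2021.

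[4] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, "Two ReLU layers is all you need," arXiv:2610.28587, 2026.

[5] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[6] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.

[7] K. K. Chen, "The upper bound on knots in neural networks," arXiv:1611.09448, 2016.

[8] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, "Nonlinear approximation and (deep) ReLU networks," *Constr. Approx.*, vol. 55, 2022.

[9] B. Zoph and Q. V. Le, "Neural architecture search with reinforcement learning," in *Proc. ICLR*, 2017.

[10] Y. LeCun, J. S. Denker, and S. A. Solla, "Optimal brain damage," in *Proc. NIPS*, 1989.

[11] J. Ba and R. Caruana, "Do deep nets really need to be deep?" in *Proc. NIPS*, 2014.

[12] A. L. Blum and R. L. Rivest, "Training a 3-node neural network is NP-complete," *Neural Networks*, vol. 5, 1992.

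[13] V. Froese and C. Hertrich, "Training neural networks is NP-hard in fixed dimension," in *Proc. NeurIPS*, 2023.

[14] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber, "Training fully connected neural networks is $\exists\mathbb R$-complete," in *Proc. NeurIPS*, 2023.

[15] O. Bournez, J. Cohen, L. Cohen, and A. Wurm, "Fractal gadgets for neural networks: The complexity of the narrow regime," arXiv:2610.06092, 2026.

[16] D. Myrisiotis, "The complexity of ReLU network synthesis from a parameter multiset," arXiv:2611.04074, 2026.

[17] U. Feige and D. Reichman, "On systems of linear equations with two variables per equation," in *Proc. APPROX*, 2004.

[18] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[20] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

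[21] C. H. Papadimitriou, *Computational Complexity*. Addison-Wesley, 1994, ch. 20.

[22] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[23] U. Feige and L. Lovász, "Two-prover one-round proof systems: Their power and their problems," in *Proc. STOC*, 1992.

[24] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[25] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[26] A. Schönhage and V. Strassen, "Schnelle Multiplikation großer Zahlen," *Computing*, vol. 7, 1971. For division, see D. E. Knuth, *The Art of Computer Programming*, vol. 2, sec. 4.3.3.

[27] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.
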